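\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\NISQ}{\mathsf{NISQ}}

\title{The Quadratic Speedup for Counting Survives Oracle Noise}
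\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An oracle that fails with constant probability removes the speedup of Grover search. We show that it does not remove the speedup for estimating a mean. We work in the query model in which quantum oracle calls are noisy, while classical queries and all other operations are exact. Suppose that each call is independently depolarized, dephased, erased or skipped with a known constant probability $p<1$. Then the mean of a Boolean function can be estimated to additive error $\eps$ with $O(1/\eps)$ queries. On large domains this is optimal even without noise, and classical algorithms need $\Omega(1/\eps^2)$ queries.

The algorithm uses the noisy oracle only to prepare independent quantum examples. It tolerates any known invertible noise on those examples, with an overhead polynomial in the quasiprobability cost of the inverse. We extend it to every algorithm that accesses its input through averages of bounded Hamiltonians. Finally, we determine up to constant factors the query complexity of every symmetric partial Boolean function under constant-rate depolarization, dephasing or erasure of queries.
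\end{abstract}

\section{Introduction}

Two primitives account for most quadratic quantum speedups. The first is search, which finds one marked item among $N$ with $O(\sqrt N)$ queries. The second is approximate counting, which estimates the fraction of marked items to error $\eps$ with $O(1/\eps)$ queries in place of $O(1/\eps^2)$ \cite{BHMT}. Counting underlies the quantum speedup of Monte Carlo methods \cite{Montanaro}. The usual algorithms for both tasks repeat a single rotation many times, and one faulty oracle call can spoil the whole run.

Chen, Cotler, Huang and Li \cite{CCHL} asked which natural speedups are compatible with noise. In their model $\NISQ$, a classical computer queries a function exactly, and a noisy device queries it in superposition. They found that search loses its speedup, while the one-query Bernstein--Vazirani circuit keeps most of its advantage. For search, better hardware around the oracle need not help. If each query fails as a whole with constant probability, then $\Omega(N)$ queries are necessary even on an otherwise perfect quantum computer \cite{RS,Rosmanis}.

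There are good reasons to expect the same outcome for counting. Noise-aware versions of amplitude estimation return to $1/\eps^2$ scaling at any fixed noise rate \cite{WKJC,GKLPZ}. In quantum metrology, a return to this scaling is a theorem for generic noise, even with perfect error correction \cite{DKG,ZJ}.

We show that counting behaves differently. The full quadratic speedup remains at every constant failure probability below one. The algorithm combines the two resources that remain useful in \cite{CCHL}: noisy one-query circuits and exact classical queries.

\paragraph{The setting.} Our algorithms make three assumptions.
\begin{enumerate}
\item \textbf{Noisy quantum queries.} The noise is known, does not depend on the input function, and acts independently on different calls. It need not be small or heralded.
\item \textbf{Exact classical queries.} As in \cite{CCHL}, the function can be evaluated at a classical point. These queries are counted.
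\item \textbf{A noiseless processor.} Operations that do not involve the oracle are exact, including quantum storage. This is the standard assumption in work on faulty oracles \cite{RS,Rosmanis,ARS,SC}.
\end{enumerate}
Because of the third assumption, our results do not place the speedup in $\NISQ$ itself. They show that the circuit evaluating the function can stay noisy, provided that its output is handed to a reliable processor which never calls the quantum oracle.

\section{Main Results}

Section~\ref{sec:model} describes the noise that we allow, and Section~\ref{sec:mean} states the counting theorem. Section~\ref{sec:distill} gives the distillation theorem behind it. Section~\ref{sec:reach} examines which other speedups survive. All proofs are in the appendices.

\subsection{Noisy quantum examples}\label{sec:model}

Let $f:[N]\to\{0,1\}$. One ideal query on the uniform superposition prepares the \emph{quantum example} \cite{BJ}
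\[
\ket{\psi_f}=\frac1{\sqrt N}\sum_{x\in[N]}\ket{x}\ket{f(x)}.
\]
We write $\psi$ for the projector onto $\ket\psi$. A \emph{noisy example} is a copy of $\cN(\psi_f)$, where $\cN$ is a known channel. We say that $\cN$ has \emph{inversion cost} at most $\gamma$ if it is undone by a real linear combination of channels whose coefficients have total absolute value at most $\gamma$. This is the cost that appears in probabilistic error cancellation \cite{TBG}. It is finite whenever $\cN$ is injective as a linear map.

\subsection{Mean estimation}\label{sec:mean}

\begin{theorem}[Mean estimation]\label{thm:mean}
Let $\cN$ be a known channel of inversion cost at most $\gamma$, and let $0<\eps<1$. Using $O(\gamma^6/\eps)$ copies of $\cN(\psi_f)$ and $O(1/\eps)$ classical queries, a noiseless processor can estimate $\frac1N\sum_x f(x)$ to additive error $\eps$ with probability at least $2/3$. The implied constants are absolute, and the classical queries can be made in one batch.
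\end{theorem}

\begin{corollary}[Standard noise models]\label{cor:models}
With a noiseless processor and exact classical queries, the total number of queries needed for this task is
\begin{enumerate}
\item $O_p(1/\eps)$, if each quantum query is depolarized, dephased, erased or skipped with a known probability $p<1$;
\item $O(N^{31\lambda}/\eps)$, if $N=2^n$ and the examples are prepared by the noisy device of \cite{CCHL}, with a known depolarizing rate $\lambda\le1/64$ on every qubit in every layer.
\end{enumerate}
\end{corollary}

For $N\ge1/\eps^2$, noiseless quantum algorithms need $\Omega(1/\eps)$ queries \cite{NW}, and classical algorithms need $\Omega(1/\eps^2)$ \cite{CEG}. The first bound is therefore optimal. No permutation-invariant problem has a larger speedup, even without noise \cite{HLYZ}. In the second bound the overhead grows with the number of address qubits. At $\eps=N^{-1/2}$ it gives $O(N^{1/2+31\lambda})$ queries, against $\Omega(N)$ classically.

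The central step is simple. Put $s_x=(-1)^{f(x)}$ and $\mu=\frac1N\sum_xs_x$. From one perfect example we can apply to a memory qubit the rotation $e^{\pm\ii\pi s_xZ/4}$, in superposition over the address $x$. The sign is random but known. We treat the two signs differently.
\begin{itemize}
\item If the sign is positive, we test whether the address is still in the uniform superposition. The qubit receives either $e^{\ii Z\arctan\mu}$ or a harmless Pauli $Z$.
\item If the sign is negative, we measure the address. The unwanted rotation now depends on a single value of $f$. We query that value classically and undo the rotation.
\end{itemize}
The phase therefore moves in one direction only. After $T$ examples it is of order $T\mu$, and phase estimation recovers $\mu$ to error $O(1/T)$.

\subsection{Distillation at a linear rate}\label{sec:distill}

This procedure needs $T$ examples that are all correct at once. Purifying each one separately to error $1/T$ would cost about $T^2$ noisy copies and cancel the speedup. We purify them together.

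\begin{theorem}[Distillation]\label{thm:distill}
Let $\cN$ be a known channel of inversion cost at most $\gamma$. For every $K\ge1$ and $0<\delta<1$ there is a channel that, for every pure state $\psi$, maps
\[
O\bigl(\gamma^6(K+\log(1/\delta))/\delta\bigr)
\]
copies of $\cN(\psi)$ to a state $\omega$ with $\Tr(\omega\,\psi^{\otimes K})\ge1-\delta$. The bound does not depend on the dimension.
\end{theorem}

The leading eigenvector of $\cN(\psi)$ need not be $\ket\psi$, so ordinary purification may converge to the wrong state. We first remove this bias \emph{exactly}, at a cost per copy that is independent of $K$. We then identify the good copies by commuting measurements that share one pool of reference copies.

\subsection{Which speedups survive}\label{sec:reach}

The method is not limited to a single number. An \emph{averaging gate} on $w$ qubits is a unitary $e^{\ii H}$ with
\[
H=\frac1N\sum_{x\in[N]}s_xh_x,
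\]
where the $h_x$ are known Hermitian operators of norm at most one. They need not commute.

\begin{theorem}[Averaging gates]\label{thm:ham}
Consider a quantum circuit that depends on $f$ only through $T$ averaging gates, each on at most $w$ qubits. Let $\cN$ be a known channel of inversion cost at most $\gamma$. For every $\delta>0$, a noiseless processor can reproduce the output of the circuit to trace distance $\delta$ using $O_\delta(\gamma^6T)$ copies of $\cN(\psi_f)$ and $O_\delta(wT)$ classical queries.
\end{theorem}

With classical queries alone, the cost must in general be quadratic in $T$, since mean estimation is a special case.

For symmetric Boolean problems we can say exactly what survives. Such a problem assigns the answers $0$ and $1$ to two disjoint nonempty sets of Hamming weights $\sum_xf(x)$. Its \emph{gap} $\Gamma$ is the distance between those sets.

\begin{theorem}[Symmetric problems]\label{thm:sym}
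Fix $0<p<1$, and suppose that each quantum query is depolarized, dephased or erased with probability $p$. With a noiseless processor and exact classical queries, every symmetric partial Boolean function with gap $\Gamma$ has bounded-error query complexity $\Theta_p(N/\Gamma)$.
\end{theorem}

For example, take $k\le N/4$ and $\eps\le1$, with $\eps k$ a positive integer. Up to constant factors, distinguishing $k$ marked items from $(1+\eps)k$ takes the following numbers of queries.
\[
\begin{array}{c|c|c}
\text{noiseless oracle}&\text{noisy oracle}&\text{classical}\\ \hline
\rule{0pt}{13pt}\sqrt{N/k}\cdot\eps^{-1}&(N/k)\cdot\eps^{-1}&\min\{N,\ (N/k)\cdot\eps^{-2}\}
\end{array}
\]
Noise removes the speedup in the rarity $N/k$ and leaves the speedup in the precision $1/\eps$ intact.

\section{Related Work}

\paragraph{Lower bounds for faulty oracles.}
Regev and Schiff \cite{RS} ruled out a search speedup when queries are skipped, and Rosmanis \cite{Rosmanis} did so for depolarizing and dephasing noise. Hamoudi, Liu and Sinha \cite{HLS} treated collision finding. Agarwal, Rao and Song \cite{ARS} proved a lower bound under dephasing in terms of fractional block sensitivity. The lower bound in Theorem~\ref{thm:sym} follows this line of work, and we include a proof for completeness. The matching upper bound is our contribution.

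\paragraph{Algorithms for faulty oracles.}
Lolck, Man\v{c}inska and Paraashar \cite{LMP} protect arbitrary algorithms against skipped queries, with a polynomial overhead that preserves sufficiently large speedups. Skipped queries can also be detected if the input is specially encoded \cite{ARS}. The closest result is the oracle distillation of Shen and Choi \cite{SC}. It applies to every Boolean oracle problem, with an overhead that is a small power of $N$, under weak local noise after each query or during a fractional query. It preserves a search speedup, so it cannot extend to the models in the first part of Corollary~\ref{cor:models}. We know of no earlier $o(1/\eps^2)$ algorithm for mean estimation under constant-rate depolarization of whole queries. The second part of the corollary allows local noise on both sides of an indivisible query.

\paragraph{Amplitude estimation and metrology.}
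Trade-offs between precision and coherence appear in \cite{WKJC,GKLPZ}, and \cite{AGK} gives recent tight bounds for hybrid query algorithms. Oshio, Wada and Yamamoto \cite{OWY} use entanglement to parallelize noiseless amplitude estimation. Our result does not contradict the metrological bounds of \cite{DKG,ZJ}. Those concern a channel that varies smoothly with the unknown parameter. Our oracle depends on $N$ discrete values, any one of which a classical query reveals exactly. For the same reason, we make no claim about amplitude estimation for an arbitrary unitary.

\paragraph{Purification and teleportation.}
Optimal purification of qubits goes back to \cite{CEM}, and Keyl and Werner \cite{KW} studied a linear number of outputs. Higher dimensions are treated in \cite{CFLLOV,LFIC}. Lemma~\ref{lem:herald} is a statement of this type, for which we claim no priority. Our proof uses the Jucys--Murphy elements \cite{OV}. Lemma~\ref{lem:pinch} uses the partial swaps of \cite{LMR}, with signs as in \cite{KLLOY}. Wei et al.\ \cite{WLLHMDL} used such operations to undo invertible noise approximately. We need the exact cancellation of the bias. The first step of our gadget is a form of gate teleportation \cite{GC}. Dalzell et al.\ \cite{DGH} combine distillation with teleportation for quantum random-access memory, using classical corrections that process the entire table. Ours read one entry per example. Theorem~\ref{thm:ham} concerns the Hamiltonians that qDRIFT \cite{Campbell} simulates with quadratically many sampled terms.

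\paragraph{Noisy complexity classes.}
Cotler, Gong and Kannan \cite{CGK} study fault-tolerant computers with noisy oracle access, which is close to our setting. Anshu, Chen, Liu, Nguyen and Pattison \cite{ACLNP} show that factoring is possible on noisy circuits without fresh qubits. Their scheme encodes an explicit circuit, whereas our oracle is an unencoded black box.

\section{Outlook}

Search and counting are usually presented as two uses of one algorithm, but they respond differently to oracle noise. Classical evaluation of the function turns out to be a resource for correcting quantum queries, and a constant number of evaluations per query can suffice.

The main question left open is how much of the processor can also be noisy. Our distillation stores $\Theta(1/\eps)$ examples at once. Can a noisy circuit without fresh qubits do this job, if it may call the oracle in parallel? For constant $\gamma$ our algorithm has nearly linear gate count when random-access swaps are available (Proposition~\ref{prop:time}). We do not know how to achieve this with two-qubit gates alone. It would also be useful to understand imperfectly calibrated noise (see Remark~\ref{rem:unknown}) and the optimal dependence on $\gamma$.

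\appendix

\section{The Noisy Query Model}\label{app:model}

In this section we define the noise models and bound their inversion costs. All Hilbert spaces are finite-dimensional.

\begin{definition}[Inversion cost]
A channel $\cN$ has \emph{inversion cost at most $\gamma$} if there are channels $\cA_+,\cA_-$ and numbers $c_+,c_-\ge0$ such that
\[
(c_+\cA_+-c_-\cA_-)\circ\cN=\id,\qquad c_++c_-\le\gamma.
\]
\end{definition}

Taking traces gives $c_+-c_-=1$. Any real combination of channels can be put in this form by grouping terms according to sign. Bounds on the cost therefore multiply under composition and tensor product. An injective channel has a left inverse that preserves trace and Hermiticity. Adding a large multiple of the completely depolarizing channel makes this inverse completely positive, so the cost is finite.

\begin{definition}[Faulty queries]\label{def:faulty}
The ideal query is $U_f\ket x\ket y=\ket x\ket{y\oplus f(x)}$. A \emph{faulty query of rate $p$} applies $U_f$ with probability $1-p$. Otherwise it does one of the following, according to the model.
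\begin{itemize}
\item \emph{Depolarizing:} it replaces both registers by the maximally mixed state.
\item \emph{Dephasing:} it applies $U_f$, measures the address and discards the outcome.
\item \emph{Erasure:} it replaces both registers by an orthogonal flag state.
\item \emph{Skipping:} it applies the identity.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:cost}
In each of these models, one query produces a noisy example with $\gamma\le(1+p)/(1-p)$. For $N=2^n$, one query on the device of \cite{CCHL} with noise rate $\lambda<1$ produces a noisy example with
\[
\gamma\le\left(\frac{1+\lambda/2}{(1-\lambda)^3}\right)^{n+1}.
\]
\end{lemma}

\begin{proof}
Let $\ket u$ be the uniform superposition of addresses, and query $\ket u\ket0$. In the four faulty models the result is $\cN(\psi_f)$ with $\cN=(1-p)\id+p\cF$. Here $\cF$ either measures the address or prepares a fixed state; for erasure we include the flag in the Hilbert space. Thus $\cF$ is independent of $f$ and $\cF^2=\cF$. The inverse of $\cN$ is $(\id-p\cF)/(1-p)$.

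The device of \cite{CCHL} applies $D_\lambda(\rho)=(1-\lambda)\rho+\lambda\Tr(\rho)I/2$ to every qubit after initialization and after each layer. Run a layer of Hadamard gates on the address, then call the oracle, and pass the qubits to the processor.

Just before the oracle, the state is $\ket u\ket0$ with independent errors of probability $q=(1-(1-\lambda)^2)/2$. These are $Z$ errors on the address qubits and an $X$ error on the answer qubit, and they commute with $U_f$. So $\cN$ acts on each qubit as a Pauli flip of probability $q$ followed by $D_\lambda$. The flip has inversion cost at most $1/(1-2q)=(1-\lambda)^{-2}$. The formula
\[
D_\lambda^{-1}(\rho)=\frac{(1-\lambda/4)\rho-(\lambda/4)(X\rho X+Y\rho Y+Z\rho Z)}{1-\lambda}
\]
gives cost at most $(1+\lambda/2)/(1-\lambda)$ for $D_\lambda$.
\end{proof}

\begin{remark}
At constant $p$, the models of Definition~\ref{def:faulty} do not need separate classical access. A dephasing query on a basis state is already exact. In the other three models, $O_p(\log(1/\zeta))$ repetitions determine $f(x)$ with error probability $\zeta$. Mean estimation then takes $O_p(\eps^{-1}\log(2/\eps))$ faulty queries in total.
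\end{remark}

\section{Preliminaries}

We write $S_{ab}$ for the swap of registers $a$ and $b$.

\begin{definition}[Signed source]
A \emph{signed source} produces independent pairs $(b,\tau)$, where $b\in\{+1,-1\}$ is a classical sign and $\tau$ is a state that may be correlated with $b$. Its \emph{mean} is $\E[b\tau]$, and its \emph{average state} is $\E[\tau]$.
\end{definition}

Suppose that $\psi=\sum_jc_j\tau_j$, where the real coefficients $c_j$ are known and the states $\tau_j$ can be prepared. Choose $j$ with probability proportional to $|c_j|$ and output $\tau_j$ with the sign of $c_j$. This is a signed source with mean $\psi/\sum_j|c_j|$.

\begin{lemma}[Averaged swaps]\label{lem:swap}
Let registers $1,\dots,m$ hold draws $(b_j,\tau_j)$ from a signed source with mean $M$. Let register $0$ hold a unit vector $\ket v$ with $M\ket v=e\ket v$. If we measure
\[
Y=\frac1m\sum_{j=1}^mb_jS_{0j},
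\]
then the outcome differs from $e$ by $t$ or more with probability at most $1/(mt^2)$.
\end{lemma}

\begin{proof}
The expectation of $b_jS_{0j}$ is $\bra vM\ket v=e$. For $j\ne l$, independence shows that the expectation of $b_jb_lS_{0j}S_{0l}$ is $\bra vM^2\ket v=e^2$. Since $S_{0j}^2=I$, the outcome has mean $e$ and variance $(1-e^2)/m$. Apply Chebyshev's inequality.
\end{proof}

\section{Distillation}\label{app:distill}

We prove Theorem~\ref{thm:distill} in three steps. The first produces states that commute with $\psi$. The second raises the weight of $\psi$ to $2/3$. The third identifies the copies that are equal to $\psi$.

\subsection{Removing the bias exactly}

We may assume that $c_++c_-=\gamma\ge2$. Indeed, we can replace $\gamma$ by $\max(\gamma,2)$ and add equal multiples of one channel to the two parts of the inverse.

\begin{lemma}\label{lem:pinch}
There is a signed source with mean $\kappa'\psi$, for a known $\kappa'\in[1/(2\gamma),1]$, whose states all commute with $\psi$. Each draw uses $O(\gamma^2)$ copies of $\cN(\psi)$.
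\end{lemma}

\begin{proof}
Put $\tau_\pm=\cA_\pm(\cN(\psi))$ and $\kappa=1/\gamma$. Since $\psi=c_+\tau_+-c_-\tau_-$, we have a signed source with mean $\kappa\psi$, in which the signs have probabilities $\pi_\pm=(1\pm\kappa)/2$. Let $\bar\tau$ be its average state. For an operator $\sigma$ define
\[
o(\sigma)=\psi\sigma(I-\psi),\qquad \cP(\sigma)=\psi\sigma\psi+(I-\psi)\sigma(I-\psi).
\]
A state commutes with $\psi$ exactly when $o(\sigma)=0$. From $o(\psi)=0$ we get $\pi_+o(\tau_+)=\pi_-o(\tau_-)=o(\bar\tau)/2$. Hence, for either sign $b$,
\begin{equation}\label{eq:z0}
o(\tau_b)=z_0\,o(\bar\tau),\qquad z_0=\frac1{1+b\kappa}\ge\frac23.
\end{equation}

A \emph{collision of angle $\varphi$} takes a register in state $\sigma$, draws a fresh pair $(b',\tau_{b'})$, applies $e^{-\ii\varphi b'S}$ to the two registers, and discards the fresh pair. Expanding the exponential and averaging over $b'$ gives the map
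\begin{equation}\label{eq:collision}
\sigma\ \longmapsto\ \cos^2\!\varphi\;\sigma+\sin^2\!\varphi\;\bar\tau-\ii\kappa\sin\varphi\cos\varphi\,[\psi,\sigma].
\end{equation}
We have $o([\psi,\sigma])=o(\sigma)$ and $\cP([\psi,\sigma])=0$. So if $o(\sigma)=z\,o(\bar\tau)$, a collision replaces $z$ by
\[
\alpha z+\sin^2\varphi,\qquad\text{where }\alpha=\cos^2\varphi\,(1-\ii\kappa\tan\varphi).
\]
Although the operator $o(\bar\tau)$ is unknown, the scalar $z$ is known at all times. We now steer it to zero.

Let $k=\lceil64\gamma^2\rceil$, and choose $\varphi\in(0,\pi/2)$ with $\tan\varphi=\gamma\tan(\pi/k)$. Then $\varphi\le4\gamma/k$, so $k\varphi^2\le1/4$. The argument of $\alpha$ is $-\pi/k$, and $\cos^2\varphi\le|\alpha|\le1$. Therefore $\alpha^k$ is real and $\alpha^k\le-(1-k\varphi^2)\le-3/4$. Starting from $\tau_b$, after $k$ collisions the coefficient is
\[
z_k=\alpha^kz_0+\sin^2\varphi\sum_{j<k}\alpha^j.
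\]
By \eqref{eq:z0}, $\operatorname{Re}z_k\le-\frac34\cdot\frac23+\frac14<0$. Using the angle $-\varphi$ gives the complex conjugate of $z_k$.

Choose $r_b\in(0,1)$ with $(1-r_b)z_0+r_b\operatorname{Re}z_k=0$. With probability $1-r_b$, leave $\tau_b$ alone. Otherwise apply $k$ collisions, all of angle $\varphi$ or all of angle $-\varphi$, with equal probability. The resulting mixed state $\tau'_b$ has $o(\tau'_b)=0$. It therefore commutes with $\psi$, and \eqref{eq:collision} gives
\[
\tau'_b=\cP(\tau'_b)=(1-\theta_b)\cP(\tau_b)+\theta_b\cP(\bar\tau),\qquad\theta_b=r_b(1-\cos^{2k}\varphi)\le\tfrac14.
\]

Thus $\tau'_b=\sum_{b'}B_{bb'}\cP(\tau_{b'})$ for a known $2\times2$ stochastic matrix $B$ whose diagonal entries are at least $3/4$. In the maximum row-sum norm, $\norm{B-I}\le1/2$ and hence $\norm{B^{-1}}\le2$. Substituting into $\psi=c_+\cP(\tau_+)-c_-\cP(\tau_-)$ expresses $\psi$ as a known real combination of $\tau'_+$ and $\tau'_-$. Its coefficients have total absolute value between $1$ and $2\gamma$. This gives the required source, with at most $k+1$ noisy copies per draw.
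\end{proof}

\subsection{Reaching constant fidelity}

\begin{lemma}\label{lem:filter}
There is a procedure that uses $O(\gamma^5)$ copies of $\cN(\psi)$ and accepts with probability at least $3\kappa'/4$. Conditioned on acceptance, its output $\tau$ commutes with $\psi$ and satisfies $\Tr(\psi\tau)\ge2/3$.
\end{lemma}

\begin{proof}
Fill registers $0,1,\dots,m$ from the source of Lemma~\ref{lem:pinch}, with $m=\lceil16/\kappa'^3\rceil$, and forget the sign of register $0$. Measure the spectral projector $\Pi$ for the event $Y\ge\kappa'/2$, with $Y$ as in Lemma~\ref{lem:swap}. If this event occurs, accept and output register $0$.

The initial state of register $0$ is a mixture of $\ket\psi$, with weight at least $\kappa'$, and of vectors orthogonal to $\ket\psi$. These are eigenvectors of the mean $\kappa'\psi$, with eigenvalues $\kappa'$ and $0$. Put $\eta=\kappa'/4$. By Lemma~\ref{lem:swap}, the vector $\ket\psi$ is rejected with probability at most $\eta$, and each orthogonal vector is accepted with probability at most $\eta$. The acceptance probability is therefore at least $\kappa'(1-\eta)\ge3\kappa'/4$.

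Next we bound the probability of accepting and then finding register $0$ orthogonal to $\ket\psi$. For an orthogonal input this is at most $\eta$. If register $0$ starts in $\ket\psi$, then $(I-\psi)_0\Pi$ and $-(I-\psi)_0(I-\Pi)$ agree on the input. The probability is then at most that of rejection, which is again at most $\eta$. Hence $1-\Tr(\psi\tau)\le\eta/(3\kappa'/4)=1/3$.

Finally, $(I-2\psi)^{\otimes(m+1)}$ commutes with the input state and with every swap. It follows that $\tau$ commutes with $I-2\psi$.
\end{proof}

\subsection{Identifying the good copies}

\begin{lemma}\label{lem:herald}
Suppose that $\tau$ commutes with $\psi$ and $F=\Tr(\psi\tau)\ge2/3$. Let
\[
R=\lceil3K+5\ln(3/\delta)\rceil,\qquad Q=\lceil108R/\delta\rceil,\qquad L=Q+R.
\]
There is a channel, independent of $\tau$ and $\psi$, that maps $\tau^{\otimes L}$ to a state $\omega$ with $\Tr(\omega\,\psi^{\otimes K})\ge1-2\delta/3$.
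\end{lemma}

\begin{proof}
For $Q<a\le L$, put
\[
Y_a=\frac1{a-1}\sum_{j<a}S_{ja}.
\]
These are normalized Jucys--Murphy elements. The operator $Y_a$ commutes with every permutation of the first $a-1$ registers, so the $Y_a$ commute with one another. They also commute with $\tau^{\otimes L}$.

Let $\Pi_a$ be the spectral projector for $Y_a\ge1/2$. Measure all the $\Pi_a$, obtaining bits $y_a$, and output the first $K$ registers with $y_a=1$. If there are too few, output any fixed state.

For the analysis, imagine that we then measure $\psi$ on each of the last $R$ registers, obtaining bits $g_a$. Let $\Pi^{(y)}$ and $P^{(g)}$ be the projectors for the two outcome strings. Since $\Pi^{(y)}$ commutes with $\tau^{\otimes L}$,
\begin{equation}\label{eq:joint}
\Pr[y,g]=\Tr\bigl(P^{(g)}\Pi^{(y)}\tau^{\otimes L}\Pi^{(y)}\bigr)=\Tr\bigl(\Pi^{(y)}\tau^{\otimes L}P^{(g)}\bigr).
\end{equation}
Summing over $y$ shows that the $g_a$ are independent bits of mean $F$.

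Write $\tau=F\psi+\sum_lp_l\proj{v_l}$, where the $\ket{v_l}$ are orthonormal and orthogonal to $\ket\psi$. Each $p_l$ is at most $1/3$. Summing \eqref{eq:joint} over all coordinates other than $a$ gives
\[
\Pr[y_a=1,\ g_a=0]=\sum_lp_l\Tr\bigl(\Pi_a\,(\tau^{\otimes(a-1)}\otimes\proj{v_l})\bigr)\le(1-F)\frac{36}{Q}.
\]
The inequality is Lemma~\ref{lem:swap} with all signs positive, $M=\tau$ and $t=1/6$. In the same way, $\Pr[y_a=0,\ g_a=1]\le36F/Q$. A union bound gives $\Pr[y\ne g]\le36R/Q\le\delta/3$.

By Hoeffding's inequality, fewer than $K\le R/3$ of the $g_a$ equal one with probability at most $e^{-2R/9}\le\delta/3$. Outside these two events, $K$ registers are selected and all of them pass the test for $\psi$. The probability of this is a lower bound on $\Tr(\omega\,\psi^{\otimes K})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:distill}]
Run the procedure of Lemma~\ref{lem:filter} independently $\lceil4L/\kappa'\rceil$ times. The number of acceptances is binomial with mean at least $3L$. By Chebyshev's inequality, it is below $L$ with probability at most $1/L\le\delta/3$. Otherwise the first $L$ accepted outputs are in the state $\tau^{\otimes L}$, and we apply Lemma~\ref{lem:herald}. The number of noisy copies used is $O(\gamma^5\cdot\gamma L)$.
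\end{proof}

\begin{remark}\label{rem:unknown}
For depolarizing or dephasing queries with $p\le1/3$, the noisy example already satisfies the hypothesis of Lemma~\ref{lem:herald}. The first two steps can then be omitted, and the algorithm does not need to know $p$.
\end{remark}

\section{Mean Estimation}\label{app:mean}

\subsection{The gadget}

We describe the gadget in the generality needed for Appendix~\ref{app:ham}. Let $G_x$, for $x\in[N]$, be known Hermitian unitaries on a data register. Put
\[
\bar G=\frac1N\sum_xs_xG_x,\qquad\ket u=\frac1{\sqrt N}\sum_x\ket x,\qquad\ket s=\frac1{\sqrt N}\sum_xs_x\ket x.
\]
The gadget consumes one copy of $\ket{\psi_f}$.
\begin{enumerate}
\item Controlled on the address $x$, apply $e^{-\ii\pi G_x\otimes X/4}$ to the data and the answer qubit. Measure the answer qubit in the computational basis, with outcome $c$. Controlled on $x$, apply $e^{\ii\pi G_x/4}$ to the data.
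\item If $c=1$, measure the address $x$. Query $f(x)$ classically and apply $e^{\ii\pi s_xG_x/4}$.
\item If $c=0$, measure the projector $\proj u$ on the address. If the test passes, report \emph{success}. Otherwise apply $G_x$ controlled on $x$, and discard the address.
\end{enumerate}

\begin{lemma}\label{lem:gadget}
The branch $c=1$ has probability $1/2$ and leaves the data unchanged. The successful branch has Kraus operator $(I+\ii\bar G)/2$. Before the address is discarded, the remaining branch has Kraus operator
\begin{equation}\label{eq:third}
\frac\ii2\Bigl(\ket s\otimes I-\frac1{\sqrt N}\sum_x\ket x\otimes G_x\bar G\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Since $G_x^2=I$, we have $e^{-\ii\pi G_x\otimes X/4}=(I-\ii G_x\otimes X)/\sqrt2$. At address $x$, the first step therefore acts on the data as
\[
\frac1{\sqrt2}\,e^{\ii\pi G_x/4}(-\ii G_x)^{f(x)\oplus c}=\frac1{\sqrt2}\,e^{\ii\pi(-1)^cs_xG_x/4}=\frac12\bigl(I+\ii(-1)^cs_xG_x\bigr).
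\]
For $c=1$ and measured address $x$, the Kraus operator is $(2N)^{-1/2}e^{-\ii\pi s_xG_x/4}$. The second step cancels the unitary factor. For $c=0$, the first step produces
\[
\frac12\Bigl(\ket u\otimes I+\frac\ii{\sqrt N}\sum_x\ket x\otimes s_xG_x\Bigr).
\]
Its component along $\ket u$ is $(I+\ii\bar G)/2$. The rest is $\frac\ii{2\sqrt N}\sum_x\ket x\otimes(s_xG_x-\bar G)$, and applying $G_x$ turns this into \eqref{eq:third}.
\end{proof}

\begin{lemma}\label{lem:scalar}
Take the data to be one qubit and $G_x=Z$ for all $x$. With probability $(1+\mu^2)/4$, the gadget reports success and applies $e^{\ii Z\arctan\mu}$. Otherwise it applies the identity.
\end{lemma}

\begin{proof}
Here $\bar G=\mu Z$, and $I+\ii\mu Z=\sqrt{1+\mu^2}\,e^{\ii Z\arctan\mu}$. The operator \eqref{eq:third} equals $\frac\ii2(\ket s-\mu\ket u)\otimes I$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mean}}

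\begin{proof}
Let $\theta=\arctan\mu\in[-\pi/4,\pi/4]$. Up to a global phase, $e^{\ii\theta Z}$ is the gate $\operatorname{diag}(1,e^{-2\ii\theta})$. Phase estimation \cite{CEMM} applies this gate $M=O(1/\eps)$ times to its control qubits, followed by an inverse Fourier transform. With probability at least $0.9$ it returns $\theta$ to within $\eps$. We clip the estimate to $[-\pi/4,\pi/4]$. The mean of $f$ is $(1-\tan\theta)/2$, which is a $1$-Lipschitz function of $\theta$ on this interval.

With perfect examples, we implement each gate by repeating the gadget of Lemma~\ref{lem:scalar} until it succeeds. The expected number of examples used is at most $4M$. By Markov's inequality, $K=40M$ examples suffice with probability at least $0.9$. Each example leads to at most one classical query.

We obtain these $K$ examples from Theorem~\ref{thm:distill} with $\delta=0.01$, using $O(\gamma^6/\eps)$ noisy copies. Their joint state is within trace distance $\sqrt\delta=0.1$ of $\psi_f^{\otimes K}$. The total failure probability is at most $0.3$.

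The corrections in the second step of the gadget are diagonal in the $Z$ basis, so they commute with all later gadgets. They can be postponed until just before the Fourier transform. The classical queries can therefore be made in one batch.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:models}]
Combine Theorem~\ref{thm:mean} with Lemma~\ref{lem:cost}. For $\lambda\le1/64$,
\[
6\log_2\frac{1+\lambda/2}{(1-\lambda)^3}\le\frac6{\ln2}\Bigl(\frac\lambda2+\frac{3\lambda}{1-\lambda}\Bigr)\le31\lambda,
\]
so $\gamma^6=O(N^{31\lambda})$.
\end{proof}

\subsection{Gate complexity}

A \emph{random-access swap} exchanges a given register with register $j$, controlled on an index register holding $\ket j$.

\begin{proposition}\label{prop:time}
Let $N=2^n$, and fix one of the models of Definition~\ref{def:faulty} with a constant $p<1$. The algorithm of Theorem~\ref{thm:mean} can be implemented with $\eps^{-1}\operatorname{poly}(n,\log(1/\eps))$ two-qubit gates and random-access swaps.
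\end{proposition}

\begin{proof}
The channels $\cA_\pm$, the collisions and the gadget have circuits of size $\operatorname{poly}(n)$. For each choice of signs, the reflection $I-2\Pi$ in Lemma~\ref{lem:filter} is a fixed linear combination of permutations of $O(1)$ registers. Its controlled version can be implemented as a linear combination of unitaries, with oblivious amplitude amplification \cite{BCCKS}.

In Lemma~\ref{lem:herald}, replace the measurement of $\Pi_a$ by $O(\log Q)$ Hadamard tests for $e^{\ii Y_a}$. Choose them to return one with probability $(1+\sin y)/2$ on eigenvalue $y$. Set $y_a=1$ if the fraction of ones exceeds $(1+\sin\frac12)/2$. This classifies eigenvalues outside $(5/12,7/12)$ correctly, except with probability $1/Q$.

All Kraus operators of the new measurement are functions of $Y_a$. Thus the last expression in \eqref{eq:joint} still gives $\Pr[y,g]$, with POVM elements in place of the projectors $\Pi^{(y)}$. Lemma~\ref{lem:swap} with $t=1/12$ now gives $\Pr[y_a\ne g_a]\le145/Q$, so it suffices to increase $Q$ by a constant factor.

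Since $Y_a$ is an average of swaps, a controlled $e^{\ii Y_a}$ can be implemented to error $\zeta$ with $O(\log(1/\zeta))$ random-access swaps and polylogarithmically many other gates \cite{BCCKS}. Taking $\zeta$ to be a sufficiently small multiple of $\eps^2$ completes the proof.
\end{proof}

\section{Averaging Gates}\label{app:ham}

For general $G_x$, the branch \eqref{eq:third} disturbs the data. The disturbance is quadratic in $\norm{\bar G}$, so we make $\bar G$ small by subtracting a classical estimate.

\begin{lemma}\label{lem:small}
The gadget, including its report, is within $O(\norm{\bar G}^2)$ in diamond norm of the following ideal operation. With probability $1/4$, apply $e^{\ii\bar G}$ and report success. Otherwise do nothing.
\end{lemma}

\begin{proof}
We have $\norm{\bar G}\le1$ and $\norm{I+\ii\bar G-e^{\ii\bar G}}\le\norm{\bar G}^2/2$, which handles the successful branch. The second term in the parentheses of \eqref{eq:third} has norm $\norm{\bar G}$, and its component along $\ket s$ is $\bar G^2$. Hence \eqref{eq:third} equals
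\[
\tfrac\ii2\bigl(\ket s\otimes(I-\bar G^2)-W\bigr),\qquad\text{where }(\bra s\otimes I)W=0\text{ and }\norm W\le\norm{\bar G}.
\]
The cross terms vanish when the address is traced out. This branch therefore maps $\rho$ to
\[
\tfrac14(I-\bar G^2)\rho(I-\bar G^2)+\tfrac14\Tr_{\mathrm{address}}(W\rho W^\dagger),
\]
and it is within $O(\norm{\bar G}^2)$ of $\frac14\id$. The branch $c=1$ is exactly $\frac12\id$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ham}]
\emph{Subtracting an estimate.} Query $f$ at $m$ independent uniform addresses $x_1,\dots,x_m$. For each averaging gate $e^{\ii H}$, put
\[
\hat H=\frac1m\sum_{l=1}^ms_{x_l}h_{x_l},\qquad D=H-\hat H.
\]
The matrix Hoeffding inequality \cite{Tropp} gives $\Pr[\norm D\ge t]\le2^{w+1}e^{-mt^2/32}$. Hence $\E\norm D^2=O(w/m)$.

For an operator $A$, write $\tilde A=\int_0^1e^{-\ii\hat Ht}Ae^{\ii\hat Ht}\,dt$. The unitary $V(t)=e^{-\ii\hat Ht}e^{\ii Ht}$ satisfies $V'(t)=\ii e^{-\ii\hat Ht}De^{\ii\hat Ht}V(t)$. So $V(1)$ and $e^{\ii\tilde D}$ are both within $\norm D^2/2$ of $I+\ii\tilde D$, and
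\begin{equation}\label{eq:split}
\norm{e^{\ii H}-e^{\ii\hat H}e^{\ii\tilde D}}\le\norm D^2,\qquad\tilde D=\frac1N\sum_xs_x\tilde h_x-\hat H.
\end{equation}
The operators $\hat H$ and $\tilde h_x$ are known Hermitian contractions. It remains to implement $e^{\ii\tilde D}$.

\emph{Enlarging the domain.} Define $f'$ on $[N]\times\{0,1\}\times\{0,1\}$ by $f'(x,0,r)=f(x)$ and $f'(x,1,r)=0$. Put $g_{x,0}=\tilde h_x$ and $g_{x,1}=-\hat H$. On the data and one extra qubit, define
\[
G_{(x,l,r)}=g_{x,l}\otimes Z+(-1)^r\sqrt{I-g_{x,l}^2}\otimes X.
\]
These are Hermitian unitaries. Their average with the signs $(-1)^{f'}$ is $\bar G=\frac12\tilde D\otimes Z$, so $\norm{\bar G}\le\norm D/2$. With the extra qubit in $\ket0$, two applications of $e^{\ii\bar G}$ give $e^{\ii\tilde D}$.

To obtain an example for $f'$, consider the following map from the answer qubit to a label qubit $l$ and the answer qubit:
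\[
\ket+\longmapsto\ket+\ket++\tfrac1{\sqrt2}\ket1\ket-,\qquad\ket-\longmapsto\tfrac1{\sqrt2}\ket0\ket-.
\]
The two images are orthogonal, with squared norms $3/2$ and $1/2$. After scaling by $\sqrt{2/3}$, the map is therefore a valid Kraus operator. Apply it to $\ket{\psi_f}=(\ket u\ket++\ket s\ket-)/\sqrt2$ and append $\ket+$ for $r$. This gives $\ket{\psi_{f'}}$ exactly, with heralded success probability $2/3$.

\emph{Counting the errors.} A round tries to convert one example for $f$ and, if it succeeds, runs the gadget for $f'$. For each averaging gate, we repeat rounds until two successes are reported and then apply $e^{\ii\hat H}$.

Suppose first that the examples are perfect and that the gadget is the ideal operation of Lemma~\ref{lem:small}. A round then succeeds with probability $1/6$, so each gate takes $12$ rounds in expectation. By Markov's inequality, $K=\lceil36T/\delta\rceil$ rounds suffice except with probability $\delta/3$.

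Now replace the ideal gadgets by real ones, from the last round to the first. Each replacement takes place after an ideal history. By Lemma~\ref{lem:small}, it changes the output by $O(\norm D^2)$ for the gate then in progress, averaged over that history. Together with \eqref{eq:split}, the total change is $O(\sum_{\text{gates}}\norm D^2)$. Its expectation over the sample is $O(Tw/m)$, which is at most $\delta/3$ for a suitable $m=O(Tw/\delta)$.

Finally, Theorem~\ref{thm:distill} supplies the $K$ examples to trace distance $\delta/3$ from $O_\delta(\gamma^6T)$ noisy copies. The number of classical queries is at most $m+K$.
\end{proof}

\section{Symmetric Problems}\label{app:sym}

The following lemma adapts the progress-measure arguments of \cite{RS,Rosmanis,ARS}.

\begin{lemma}\label{lem:lower}
Let $B_1,\dots,B_b\subseteq[N]$ be disjoint, and let $f_j$ be $f$ with its values on $B_j$ flipped. Suppose that an algorithm distinguishes $f$ from every $f_j$ with error at most $1/3$. If it uses $T$ queries, each either classical or a depolarizing, dephasing or erasure query of rate $p$, then $T=\Omega(pb)$.
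\end{lemma}

\begin{proof}
Give the algorithm a stronger oracle. With probability $p$, this oracle measures the address and announces the outcome. It then applies $U_f$ in either case. The algorithm can simulate each of the three noise models by acting on the announcement or ignoring it. A classical query corresponds to $p=1$. At the cost of doubling $T$, we may assume that the two kinds of query alternate.

Purify the computation, keeping a record of the announcements that the algorithm cannot alter. Let $\phi$ and $\phi_j$ be the state vectors on inputs $f$ and $f_j$. Let $\Pi_j$ project onto records that contain no address in $B_j$. Define
\[
d_j=\Pi_j(\phi-\phi_j),\qquad\Phi_j=4\norm{d_j}^2+\norm{(I-\Pi_j)\phi}^2+\norm{(I-\Pi_j)\phi_j}^2.
\]
Initially $\Phi_j=0$. Operations between queries leave it unchanged, and $\norm{\phi-\phi_j}^2\le2\Phi_j$.

Consider one query. Let $P_j$ project the address onto $B_j$, and put $a_j=\norm{P_j\Pi_j\phi}$ and $e_j=\norm{P_jd_j}$. The two oracles agree outside $B_j$. Inside $B_j$, only the unannounced branch stays in the range of $\Pi_j$. So the new value of $\norm{d_j}^2$ is at most
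\[
\norm{d_j}^2-e_j^2+(1-p)(e_j+2a_j)^2\le\norm{d_j}^2-pe_j^2+4a_je_j+4a_j^2.
\]
The other two terms of $\Phi_j$ increase by $pa_j^2$ and by at most $p(a_j+e_j)^2\le2pa_j^2+2pe_j^2$. Hence $\Phi_j$ increases by at most
\[
19a_j^2+16a_je_j-2pe_j^2\le51a_j^2/p.
\]
For a classical query the same calculation gives $51a_j^2$, which is no larger.

The blocks are disjoint, so $\sum_ja_j^2\le1$. At the end, therefore, $\sum_j\Phi_j=O(T/p)$. Correctness requires $\norm{\phi-\phi_j}\ge1/3$, and thus $\Phi_j\ge1/18$, for every $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
For the upper bound, apply Corollary~\ref{cor:models} with $\eps=\Gamma/(3N)$. Output the answer assigned to the allowed weight that is nearest to the estimated weight. When the estimate is accurate, this weight is within $2\Gamma/3$ of the true one, so it has the same answer.

For the lower bound, choose allowed weights $k$ and $k+\Gamma$ with different answers. An input of weight $k$ has $\lfloor(N-k)/\Gamma\rfloor$ disjoint blocks of $\Gamma$ zeros. An input of weight $k+\Gamma$ has $\lfloor(k+\Gamma)/\Gamma\rfloor$ disjoint blocks of $\Gamma$ ones. Flipping any one such block changes the answer. The larger of the two counts is at least $N/(4\Gamma)$, and Lemma~\ref{lem:lower} applies.
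\end{proof}

\end{document}
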